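\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\la}{\leftarrow}
\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\dwfs}{\text{D-WFS}}
\newcommand{\dwfsnew}{\text{D-WFS}^*}
\newcommand{\Tstar}{\mathbf{T}^*_{\mathrm{WFS}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\title{From s-Implications to a Complete Calculus for the\\
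Stable Semantics of Finite Propositional\\ Disjunctive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhou defined the semantics $\dwfsnew$ by adding the Elimination of
s-implications to the program transformations of Brass and Dix. This
transformation deletes a rule that is made redundant by one other rule. We ask
what happens if a rule may be deleted whenever $k$ other rules make it
redundant, in the sense of strong equivalence. For finite propositional
programs with nonempty rule heads, over an infinite supply of atoms, we
determine for every $k$ which programs can be converted into each other by this
transformation, Unfolding and Positive reduction, used in both directions. We
also determine the weakest invariant semantics. These semantics form a strict
hierarchy. Its first level is $\dwfsnew$, which turns out to differ from the
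well-founded semantics on normal programs, to be coNP-complete on them, and to
be inconsistent on some of them. The second level already derives every
negative literal that holds in all stable models. With no bound on $k$, two
programs are convertible if and only if they have the same stable models. No
finite bound gives such a complete calculus.
\end{abstract}

\section{Introduction}\label{sec:intro}

One way to define a semantics for disjunctive logic programs is to list the
program transformations that should not change the meaning of a program, and to
accept only the conclusions that this requirement forces. Brass and Dix
\cite{BD98,BD99} obtained $\dwfs$ in this way from five transformations. Their
calculus is confluent, and on normal programs it yields the well-founded
semantics \cite{VRS91}. Wang and Zhou \cite{WZ03} observed that $\dwfs$ does not
derive $\naf b$ from the program
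\begin{equation}\label{eq:travel}
b\vee l\la\naf p,\qquad l\vee p\la,
\end{equation}
although the second rule makes the first one redundant. They introduced the
\emph{Elimination of s-implications} to delete such rules, and called the
resulting semantics $\dwfsnew$.

The new transformation has since become a standard tool for simplifying
programs under the stable semantics \cite{GL91}. It preserves strong equivalence
\cite{LPV01,Tur03}. So do the transformations of Brass and Dix, with two
exceptions: Unfolding and Positive reduction \cite{ONA01,EFTW04}. Lin and Chen
\cite{LC07} found exact conditions under which a rule is redundant, up to strong
equivalence, in the presence of at most two other rules. Wong \cite{Won08} gave
complete inference rules for redundancy in the presence of any number of rules.

Thus Wang and Zhou took the first of a sequence of possible steps. Let $\bT_k$
consist of Unfolding, Positive reduction, and the deletion of a rule that is
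made redundant by at most $k$ others. Let $\dwfs_k$ be the weakest semantics
invariant under $\bT_k$. \emph{Which programs does $\bT_k$ identify, and which
semantics does it define?} The results on strong equivalence do not settle
this, since two of the three transformations do not preserve it. Residual
programs do not settle it either, since confluence is already lost with
s-implications.

In this paper we answer the question for $1\le k\le\infty$. As in \cite{WZ03},
programs are finite and propositional, and rule heads are nonempty. A conversion
may use transformations in both directions and may pass through programs with
additional atoms. Our results are the following.
\begin{enumerate}
\item We assign to each program a finite set of pairs of interpretations, its
\emph{$k$-kernel}. Two programs are convertible under $\bT_k$ exactly when
their $k$-kernels are equal (Theorem~\ref{thm:main}). Six syntactic
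transformations suffice for the conversion. Between normal programs, it can be
carried out with normal programs only.

\item $\bT_\infty$ is complete for the stable semantics: two programs are
convertible exactly when they have the same stable models
(Corollary~\ref{cor:stable}). So Unfolding and Positive reduction account for
the whole difference between strong and ordinary equivalence. They cannot be
made complete by context-independent replacements of boundedly many rules
(Corollary~\ref{cor:width}).

\item $\dwfs_k$ can be read off the $k$-kernel (Theorem~\ref{thm:sem}), and
\[
\dwfsnew=\dwfs_1\subsetneq\dwfs_2\subsetneq\dwfs_3\subsetneq\cdots
\subsetneq\dwfs_\infty .
\]
For $k\ge2$, the literal $\naf a$ is derived exactly when $a$ is in no stable
model. The levels above the second add only positive conclusions.

\item The case $k=1$ corrects the description of $\dwfsnew$ in
\cite{WZ03}.\footnote{All references to \cite{WZ03} are to the arXiv version.}
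This semantics is not computed by the strong residual program and is not equal
to the argumentation-based semantics WFDS (Example~\ref{exa:fork}). It is
inconsistent exactly on the programs with empty $1$-kernel, such as
$\{a\la\naf a\}$. Its inference problem is coNP-complete on normal programs
(Theorem~\ref{thm:complexity}).
\end{enumerate}

The closest earlier result on the stable semantics is due to Brass and Dix
\cite{BD97}. They consider semantics that select two-valued models, and show
that invariance under Unfolding, Elimination of tautologies and Elimination of
contradictions forces the selected models to be stable. This does not provide a
conversion between programs with the same stable models. Indeed, those three
transformations belong to $\bT_1$, which is incomplete. Wong's calculus
\cite{Won08} is complete for strong equivalence. Ordinary equivalence has been
studied semantically and for its complexity \cite{EFW07}, but we know of no
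earlier complete calculus of program transformations for it. Disjunctive
well-founded semantics are compared in \cite{KH06}, and the usual
transformations are examined under a three-valued semantics in \cite{COPV06}.
We claim no priority for the bare observation that s-implications can conflict
with the well-founded model. Our contribution at the first level is the exact
characterization.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:trans}
introduces the calculi. In Section~\ref{sec:kernel} we define kernels, state the
main theorem and prove that kernels are invariant. Section~\ref{sec:normal}
proves the converse by constructing normal forms. Section~\ref{sec:compare}
describes and compares the semantics, and Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:prelim}

Transformations may remove atoms from a program, so we take all programs and
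queries over one fixed, countably infinite set of atoms. A \emph{rule} has the
form
\[
A\la B,\naf C,
\]
where $A,B,C$ are finite sets of atoms and $A\ne\emptyset$. The head $A$ is read
as a disjunction. The rule is \emph{normal} if $|A|=1$, and it is a
\emph{conditional fact} if $B=\emptyset$. A \emph{program} is a finite set of
rules. It is \emph{normal} if its rules are, \emph{negative} if it consists of
conditional facts, and \emph{positive} if it has no negative literals. We write
$B_P$ for the set of atoms of $P$ and $\head{P}$ for the set of atoms in its
heads. We abbreviate $X-\{x\}$ to $X-x$.

The \emph{reduct} of $P$ by a set $T$ of atoms is
\[
P^T=\{A\la B\mid (A\la B,\naf C)\in P,\ C\cap T=\emptyset\}.
\]
A set $M$ is a \emph{stable model} of $P$ if it is a minimal model of $P^M$.

A \emph{pair} is a tuple $(H,T)$ of finite sets of atoms with $H\subseteq T$.
It \emph{violates} $A\la B,\naf C$ if $B\subseteq H$, $C\cap T=\emptyset$ and
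$A\cap H=\emptyset$. Otherwise it \emph{satisfies} the rule. Thus $(H,T)$
satisfies all rules of $P$ exactly when $H$ is a model of $P^T$. If $H$ is a
minimal model of $P^T$, we call the pair $(H,T)$ a \emph{minimal pair} of $P$.
The set of minimal pairs is $\MP(P)$. Note that $T$ need not be a model of $P$,
and that $M$ is stable exactly when $(M,M)\in\MP(P)$.

The following facts are immediate from the definitions.
\begin{itemize}
\item[(F1)] If $(H,T)$ satisfies $P$, then $(H_0,T)\in\MP(P)$ for some
$H_0\subseteq H$. The first component of a minimal pair is contained in
$\head{P}$.
\item[(F2)] A pair that satisfies a rule still does so when its second
component is enlarged. A pair that violates a conditional fact still does so
when its first component is made smaller.
\item[(F3)] If $B_P\subseteq V$ and $(H,T)\in\MP(P)$, then
$(H,T\cap V)\in\MP(P)$, and the two pairs satisfy the same rules over $V$.
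\end{itemize}

A pair $(H,T)$ is an \emph{SE-model} of $P$ if both $(H,T)$ and $(T,T)$ satisfy
$P$. Programs $R$ and $R'$ are \emph{strongly equivalent} if $P\cup R$ and
$P\cup R'$ have the same stable models for every program $P$.

\begin{theorem}[\cite{LPV01,Tur03}]\label{thm:se}
Two programs are strongly equivalent if and only if they have the same
SE-models.
\end{theorem}

We write $R\models_s r$ if every SE-model of $R$ satisfies the rule $r$. If
$(H,T)$ is an SE-model then so is $(T,T)$. Hence $R\models_s r$ says that $R$
and $R\cup\{r\}$ are strongly equivalent.

A \emph{pure disjunction} is a nonempty disjunction of atoms (a positive one) or
of negative literals (a negative one). A set of pure disjunctions is
\emph{inconsistent} if it contains a disjunction together with the complements
of all its literals. The next notion is taken from \cite{BD99,WZ03}.

\begin{definition}\label{def:bd}
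A \emph{BD-semantics} $\cS$ assigns to each program $P$ a set $\cS(P)$ of pure
disjunctions such that
\begin{enumerate}
\item a pure disjunction is in $\cS(P)$ whenever one of its sub-disjunctions is;
\item $A\in\cS(P)$ whenever $(A\la)\in P$;
\item $\naf a\in\cS(P)$ whenever $a\notin\head{P}$.
\end{enumerate}
It \emph{allows} a transformation if $\cS(P)=\cS(P')$ whenever the
transformation leads from $P$ to $P'$. It is \emph{weaker} than $\cS'$, written
$\cS\subseteq\cS'$, if $\cS(P)\subseteq\cS'(P)$ for all $P$.
\end{definition}

Two programs are \emph{convertible} under a set $\bT$ of transformations if they
are joined by a finite sequence of steps of $\bT$, each taken forwards or
backwards. A semantics allows $\bT$ exactly when it agrees on convertible
programs.

\section{Transformation-based Semantics}\label{sec:trans}

We first recall the transformations of \cite{BD97,BD99,WZ03}. In each item,
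$r=(A\la B,\naf C)$ is a rule of the program $P$ being transformed.
\begin{itemize}
\item \textbf{Unfolding}: choose $b\in B$ and replace $r$ by all the
\emph{resolvents}
\[
A\cup(A'-b)\la (B-b)\cup B',\naf(C\cup C')
\]
with $(A'\la B',\naf C')\in P$ and $b\in A'$.
\item \textbf{Positive reduction}: delete $\naf c$ from $r$ if
$c\notin\head{P}$.
\item \textbf{Negative reduction}: delete $r$ if $P$ contains a rule $A'\la$
with $A'\subseteq C$.
\item \textbf{Elimination of tautologies}: delete $r$ if $A\cap B\ne\emptyset$.
\item \textbf{Elimination of contradictions}: delete $r$ if
$B\cap C\ne\emptyset$.
\item \textbf{Elimination of nonminimal rules}: delete $r$ if $P$ contains
another rule $A'\la B',\naf C'$ with $A'\subseteq A$, $B'\subseteq B$ and
$C'\subseteq C$.
\item \textbf{Elimination of s-implications}: delete $r$ if $P$ contains
another rule $A'\la B',\naf C'$ such that, for some $D\subseteq C$, we have
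$A'\subseteq A\cup D$, $B'\subseteq B$ and $C'\subseteq C-D$.
\end{itemize}
The last item is the usual formal statement \cite{EFTW04} of a definition given
in words in \cite{WZ03}. The calculus $\Tstar$ of Wang and Zhou consists of
Unfolding, the two reductions, and the Eliminations of tautologies and of
s-implications. They define $\dwfsnew$ as the weakest BD-semantics allowing
$\Tstar$.

The following example shows that $\dwfsnew$ cannot be found by simplifying a
program until no transformation applies.

\begin{example}\label{exa:fork}
Consider the normal program
\[
a\la a,\qquad c\la a,\naf a,\qquad a\la\naf a,\qquad a\la\naf c.
\]
The second rule is an s-implication of the first. After deleting both, we can
apply Positive reduction to $\naf c$ and then delete $a\la\naf a$. This leaves
$\{a\la\}$.

Alternatively, delete the tautology first, unfold the second rule, and delete
the nonminimal resolvent $c\la\naf a,\naf c$. This leaves the program $P$:
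\[
c\la\naf a,\qquad a\la\naf a,\qquad a\la\naf c.
\]
Hence $\dwfsnew(P)$ contains $a$ and $\naf c$. Yet no step of $\Tstar$ applies
to $P$, and $P$ is its own strong residual program in the sense of \cite{WZ03}.
The well-founded model of $P$ leaves $a$ and $c$ undefined. So does WFDS: the
assumptions $\naf a$ and $\naf c$ attack each other, while the empty hypothesis
supports nothing and so attacks nothing. Therefore Theorems~6.3--6.5 of
\cite{WZ03} do not hold as stated.
\end{example}

We now define the calculi studied in this paper.

\begin{definition}\label{def:Tk}
Let $1\le k\le\infty$. A step of \emph{$k$-elimination} deletes a rule $r$ from
$P$, provided that $R\models_s r$ for some $R\subseteq P-\{r\}$ with $|R|\le k$.
The calculus $\bT_k$ consists of Unfolding, Positive reduction and
$k$-elimination. The semantics $\dwfs_k$ is the weakest BD-semantics allowing
$\bT_k$.
\end{definition}

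The existence of $\dwfs_k$ is part of Theorem~\ref{thm:sem}. Although
$k$-elimination is defined semantically, we shall need only one new syntactic
instance of it. This instance is a variant of Wong's rule S-HYP \cite{Won08}.
\begin{itemize}
\item \textbf{Elimination by $m$ cases} ($m\ge1$): delete $A\la B,\naf C$ if the
rest of the program contains rules
\[
D\la B,x_1,\ldots,x_m,\naf C
\qquad\text{and}\qquad
A\la\naf C_i,\naf x_i\quad(1\le i\le m)
\]
with $D\subseteq C$ and $C_i\subseteq C$ for all $i$.
\end{itemize}
The first of these rules says that some $x_i$ is false whenever the body
$B,\naf C$ holds. The others derive $A$ in each case.

Let $\bB$ consist of Unfolding and the Eliminations of tautologies, of
contradictions and of nonminimal rules. Let $\bC_k$ consist of $\bB$, Positive
reduction, and Elimination by $m$ cases for $1\le m<k$. We write $P\sim Q$ for
convertibility under $\bB$, and $P\simeq_kQ$ for convertibility under $\bC_k$.

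\begin{lemma}\label{lem:steps}
Every step of $\bC_k$ is a step of $\bT_k$, and every step of $\Tstar$ is a step
of $\bT_1$. If $P\simeq_1Q$, then $P$ and $Q$ are convertible under $\Tstar$.
\end{lemma}

\begin{proof}
No pair violates a tautology or a contradiction. A pair that violates an
s-implication of a rule also violates that rule, since the set $D$ is disjoint
from $T$ and hence from $H$. Negative reduction and the Elimination of
nonminimal rules are special cases of the Elimination of s-implications. So all
these deletions are $1$-eliminations.

Let $(H,T)$ be an SE-model of the $m+1$ premises of an Elimination by $m$ cases,
with $B\subseteq H$ and $C\cap T=\emptyset$. Since $(T,T)$ satisfies the first
premise and $D\cap T=\emptyset$, some $x_i$ is not in $T$. The premise for $x_i$
then gives $A\cap H\neq\emptyset$. So the step is an $(m+1)$-elimination.

Finally, a rule with $b$ and $\naf b$ in its body is an s-implication of
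$b\la b$. To delete it under $\Tstar$, add this tautology temporarily if it is
not present.
\end{proof}

In the last argument one may instead use the tautology obtained by moving
$\naf b$ into the head of the rule as $b$. Our description of $\dwfsnew$
therefore also holds under the narrowest literal reading of the definition in
\cite{WZ03}.

The next example contains the main idea of the completeness proof.

\begin{example}\label{exa:even}
Let $N=\{a\la\naf b;\ b\la\naf a\}$ and let $s$ be the rule
$z\la a,b,\naf z$. Unfolding $s$ on $a$ in $N\cup\{s\}$ produces only a
contradiction, so $N\sim N\cup\{s\}$. A backward Elimination by two cases now
adds $a\vee b\la\naf z$. Unfolding $s$ on $a$ at this point produces a
contradiction and a tautology, so $s$ can be removed again. Then $z$ is in no
head, and Positive reduction gives $a\vee b\la$. Both rules of $N$ are
s-implications of this rule. Hence $N$ and $\{a\vee b\la\}$ are convertible
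under $\bT_3$.
\end{example}

\section{Kernels}\label{sec:kernel}

The invariant of $\bT_k$ is a set of minimal pairs. The condition that selects
them at the first level differs from the condition at all other levels.

Call a set $U$ of atoms \emph{supported} in $P$ if for each $a\in U$ there is
$(H,T)\in\MP(P)$ with $a\in H$ and $T\subseteq U$. The empty set is supported,
unions of supported sets are supported, and supported sets are contained in
$\head{P}$. So there is a greatest supported set $U_P$.

For $2\le k\le\infty$, call a pair $(H,T)$ \emph{$k$-covered} in $P$ if for
every $X\subseteq T$ with $|X|<k$ there is a stable model $M$ of $P$ such that
\[
H\cup X\subseteq M\subseteq T.
\]

\begin{definition}\label{def:kernel}
The \emph{$k$-kernel} $K_k(P)$ of a program $P$ is given by
\begin{align*}
K_1(P)&=\{(H,T)\in\MP(P)\mid T\subseteq U_P\},\\
K_k(P)&=\{(H,T)\in\MP(P)\mid (H,T)\text{ is $k$-covered in }P\}
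\qquad(2\le k\le\infty).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:kernel}
Let $P$ be a program.
\begin{enumerate}
\item $K_1(P)\supseteq K_2(P)\supseteq\cdots\supseteq K_\infty(P)
=\{(M,M)\mid M\text{ is a stable model of }P\}$.
\item The union of the first components of $K_k(P)$ equals the union of the
second components. It is $U_P$ if $k=1$, and the union of the stable models of
$P$ if $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $M$ is stable, then $M$ is supported and $(M,M)$ is $k$-covered, so $(M,M)$
lies in every kernel. If $(H,T)$ is $k$-covered, then each atom of $T$ lies in a
stable model, so $T\subseteq U_P$. Together with the definitions, this gives the
inclusions and part~2. If $(H,T)\in K_\infty(P)$, the choice $X=T$ shows that
$T$ is stable. Since $H\subseteq T$ is a model of $P^T$, we get $H=T$.
\end{proof}

\begin{example}\label{exa:kernels}
In program (\ref{eq:travel}), the atom $b$ occurs in a minimal model of a reduct
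only when $p\notin T$. That model is $\{b,p\}$, which is not contained in $T$.
Hence the greatest supported set is $\{l,p\}$.

The minimal pairs of $\{a\la\naf a\}$ are the pairs $(\emptyset,T)$ with
$a\in T$. Only the empty set is supported, and the $1$-kernel is empty.

The pair $(\emptyset,\{a,b\})$ is in the $2$-kernel of the program $N$ of
Example~\ref{exa:even}, but not in its $3$-kernel. It is in no kernel of
$\{a\vee b\la\}$.
\end{example}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $1\le k\le\infty$. For programs $P$ and $Q$, the following are equivalent:
\begin{enumerate}
\item $P$ and $Q$ are convertible under $\bC_k$;
\item $P$ and $Q$ are convertible under $\bT_k$;
\item $K_k(P)=K_k(Q)$.
\end{enumerate}
If $P$ and $Q$ are normal, the conversions can be chosen to contain only normal
programs. For $k=1$, the three conditions are also equivalent to convertibility
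under $\Tstar$.
\end{theorem}

In particular, adding the Elimination of s-implications to the calculus of
$\dwfs$ identifies the same programs as adding the Elimination of
contradictions. At the other end, Lemma~\ref{lem:kernel} gives the following.

\begin{corollary}\label{cor:stable}
Two programs have the same stable models if and only if they are convertible
under $\bT_\infty$, and if and only if they are convertible under $\bC_\infty$.
\end{corollary}

Lemma~\ref{lem:steps} shows that condition~1 implies condition~2. It also
reduces the statement about $\Tstar$ to the equivalence of these two conditions.
In the rest of this section we show that condition~2 implies condition~3. We
need one lemma. Its part on Unfolding is essentially known \cite{BD97,SS97}, and
we include the short proof.

\begin{lemma}\label{lem:mp}
Unfolding and $1$-elimination preserve the set of minimal pairs.
\end{lemma}

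\begin{proof}
Let $P'$ arise from $P$ by unfolding $r=(A\la B,\naf C)$ on $b$, and fix $T$.
Every model of $P^T$ is a model of $P'^T$, by the soundness of resolution. So it
suffices to show that every minimal model $H$ of $P'^T$ is a model of $P^T$.

Suppose not. Then $C\cap T=\emptyset$, $B\subseteq H$ and $A\cap H=\emptyset$.
In particular $b\in H$ and $b\notin A$. Since $H-b$ is not a model of $P'^T$,
there is a rule $r'=(A'\la B',\naf C')$ in $P'$ with $C'\cap T=\emptyset$,
$B'\subseteq H-b$ and $A'\cap H=\{b\}$. No resolvent has $b$ in its head, so
$r'\in P$. The resolvent of $r$ and $r'$ then contributes to $P'^T$ a rule that
is false in $H$, a contradiction.

For $1$-elimination, let $|R|\le1$ and $R\models_s r$. We show that every pair
$(H,T)$ satisfying $R$ satisfies $r$. If $R^T=\emptyset$, then $(H,T)$ is an
SE-model of $R$. Otherwise $R^H=R^T$, so $(H,H)$ is an SE-model of $R$. It
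satisfies $r$, and so does $(H,T)$ by (F2).
\end{proof}

\begin{proposition}\label{prop:invariance}
If a step of $\bT_k$ leads from $P$ to $P'$, then $K_k(P)=K_k(P')$.
\end{proposition}

\begin{proof}
Kernels are determined by minimal pairs, so Lemma~\ref{lem:mp} deals with
Unfolding and $1$-elimination.

Positive reduction changes neither $\head{P}$ nor the reducts by subsets of
$\head{P}$. Supported sets, stable models and the second components of kernels
are all subsets of $\head{P}$. Hence they are unchanged, and so are the kernels.

Now let $k\ge2$ and $P'=P-\{r\}$, where $R\subseteq P'$, $|R|\le k$ and
$R\models_s r$. The two programs have the same stable models and therefore the
same $k$-covered pairs. We claim that a $k$-covered pair $(H,T)$ satisfying $P'$
also satisfies $r$.

Call a rule $A\la B,\naf C$ blocked if $C\cap T\neq\emptyset$. If all rules of
$R$ are blocked, then $(H,T)$ is an SE-model of $R$ and the claim holds.
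Otherwise fewer than $k$ of them are blocked. Choose an atom of $C\cap T$ from
each blocked rule, and let $X$ be the set of these atoms. There is a stable
model $M$ with $H\cup X\subseteq M\subseteq T$. Then $R^M=R^T$, so $(H,M)$
satisfies $R$. As $M$ is stable, $(M,M)$ satisfies $R$ too. Thus $(H,M)$ is an
SE-model of $R$ and satisfies $r$. The claim follows by (F2).

A $k$-covered pair stays $k$-covered when its first component is made smaller.
So the claim shows that $P$ and $P'$ have the same $k$-covered minimal pairs.
\end{proof}

\section{Normal Forms}\label{sec:normal}

Let $V$ be a finite set of atoms. For a set $\cK$ of pairs, put
$\cK|_V=\{(H,T)\in\cK\mid T\subseteq V\}$. If all pairs of $\cK$ are over $V$,
let $\Th_V(\cK)$ be the program consisting of all conditional facts over $V$
that are satisfied by every pair of $\cK$. For an atom $w$, put
$\bot_w=\{w\la\naf w\}$.

We treat disjunctive and normal programs together. In the \emph{normal case},
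all rules in this section are understood to be normal. This includes the rules
of $\Th_V(\cK)$ and those occurring in conversions. Resolvents of normal rules
are normal, and the proofs for the two cases differ at one point only, in
Lemma~\ref{lem:layer}.

The following proposition converts a program into one that depends only on its
kernel. It therefore completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:normal}
Let $1\le k\le\infty$, let $\cK=K_k(P)$, and let $U$ be the set of atoms
occurring in $\cK$. If $\cK\neq\emptyset$, then $P\simeq_k\Th_U(\cK)$. If
$\cK=\emptyset$, then $P\simeq_k\bot_w$ for every atom $w$.
\end{proposition}

\subsection{Programs with the Same Minimal Pairs}

We first determine the relation $\sim$. The reduction to conditional facts is
standard \cite{BD97,BD99}.

\begin{lemma}\label{lem:negative}
For every program $P$ there is a negative program $N$ with $P\sim N$ and
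$B_N\subseteq B_P$.
\end{lemma}

\begin{proof}
Treat the atoms $b\in B_P$ in turn. Delete all tautologies, so that no rule has
$b$ both in its head and in its positive body. Then unfold on $b$, one after
another, the rules with $b$ in the positive body. The resolvents have $b$
neither in the head nor in the positive body. So $b$ disappears from all
positive bodies, and later steps cannot bring it back.
\end{proof}

Say that $A\la\naf C$ \emph{subsumes} $A'\la\naf C'$ if $C\subseteq C'$ and
$A\subseteq A'\cup C'$. This is the one-rule condition of Lin and Chen
\cite{LC07}, restricted to conditional facts. It is more liberal than
s-implication: for instance, $a\la\naf a$ subsumes $c\la\naf a$.

\begin{lemma}\label{lem:subsume}
If a rule of the negative program $N$ subsumes the conditional fact $r$, then
$N\sim N\cup\{r\}$.
\end{lemma}

\begin{proof}
Let $A\la\naf C$ in $N$ subsume $r=(A'\la\naf C')$. We use induction on
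$|A-A'|$. If $A\subseteq A'$, then $r$ is in $N$ or is nonminimal in
$N\cup\{r\}$.

Otherwise choose $a\in A-A'$. Then $a\in C'$, so $A'\la a,\naf C'$ is a
contradiction. Add it to $N$ and unfold it. This gives $N\sim N\cup J$, where
the set $J$ of resolvents consists of conditional facts. One of them is
$A'\cup(A-a)\la\naf C'$, which subsumes $r$ and has fewer head atoms outside
$A'$. By induction, $N\cup J\sim N\cup J\cup\{r\}$. Every rule of $J$ other than
$r$ is now nonminimal because of $r$. So the rules of $J-(N\cup\{r\})$ can be
deleted.
\end{proof}

\begin{lemma}\label{lem:base}
Let $P$, $Q$ and $R$ be programs.
\begin{enumerate}
\item $P\sim Q$ if and only if $\MP(P)=\MP(Q)$.
\item If every minimal pair of $P$ satisfies $R$, then $P\sim P\cup R$.
\item If $V\supseteq B_P$ is finite, then $P\sim\Th_V(\MP(P)|_V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By Lemma~\ref{lem:mp}, the steps of $\bB$ preserve minimal pairs. For the
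converse we may therefore assume, by Lemma~\ref{lem:negative}, that $P$ and $Q$
are negative. Let $V=B_P\cup B_Q$ and let $r=(A'\la\naf C')$ be in $Q$. The pair
\[
(V-(A'\cup C'),\ V-C')
\]
violates $r$. If it satisfied $P$, then by (F1) and (F2) some minimal pair of
$P$ would violate $r$, contrary to $\MP(P)=\MP(Q)$. So it violates a rule
$A\la\naf C$ of $P$. This means that $C\subseteq C'$ and
$A\subseteq A'\cup C'$. Thus each rule of $Q$ is subsumed by a rule of $P$, and
$P\sim P\cup Q$ by Lemma~\ref{lem:subsume}. By symmetry, $Q\sim P\cup Q$.

2. A minimal pair of $P$ satisfies $P\cup R$, and so is a minimal pair of
$P\cup R$. Conversely, let $(H,T)\in\MP(P\cup R)$. There is $H_0\subseteq H$
with $(H_0,T)\in\MP(P)$. This pair satisfies $P\cup R$, so $H_0=H$. Now apply
part~1.

3. Take $N$ as in Lemma~\ref{lem:negative}. Then $N$ is contained in
$\Th_V(\MP(P)|_V)$, and by (F3) every minimal pair of $N$ satisfies this
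program. Apply part~2.
\end{proof}

\subsection{The First Level}

Positive reduction has two further effects. It removes atoms that occur in no
first component, and it allows a rule $z\la\naf z$ to absorb an unrelated
program.

\begin{lemma}\label{lem:drop}
Let $\cK$ be a set of pairs over $V$, and let $z\in V$ occur in no first
component of $\cK$. If $\cK|_{V-z}\ne\emptyset$, then
$\Th_V(\cK)\simeq_1\Th_{V-z}(\cK|_{V-z})$.
\end{lemma}

\begin{proof}
Let $N$ consist of the rules of $\Th_V(\cK)$ whose heads do not contain $z$.
Consider any other rule $A\la\naf C$ of $\Th_V(\cK)$. If $A\ne\{z\}$, it is
subsumed by $A-z\la\naf C$, which is in $N$. If $A=\{z\}$, then $C$ meets the
second component of every pair of $\cK$. As $\cK|_{V-z}\neq\emptyset$, the set
$C$ contains an atom $c\neq z$. The rule $c\la\naf C$ is in $N$ and subsumes
$z\la\naf C$. So $\Th_V(\cK)\sim N$ by Lemma~\ref{lem:subsume}.

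Now delete all occurrences of $\naf z$ from $N$ by Positive reduction. Each
resulting rule is satisfied by all pairs of $\cK|_{V-z}$. Conversely, if
$A\la\naf C$ is in $\Th_{V-z}(\cK|_{V-z})$, then $A\la\naf C,\naf z$ is in $N$.
So the result is exactly $\Th_{V-z}(\cK|_{V-z})$.
\end{proof}

\begin{lemma}\label{lem:explode}
If $N$ is a negative program and $z\notin B_N$, then
$\bot_z\cup N\simeq_1\bot_w$ for every atom $w$.
\end{lemma}

\begin{proof}
First let $w\notin B_N\cup\{z\}$, and let $N_w$ be $N$ with $\naf w$ added to
every body. Then
\begin{align*}
\bot_z\cup N&\simeq_1\{z\la\naf z,\naf w\}\cup N_w\\
&\sim\{w\la\naf z,\naf w\}\cup N_w\\
&\simeq_1\bot_w\cup N_w\ \sim\ \bot_w .
\end{align*}
The first and third conversions use Positive reduction, on $w$ and on $z$
respectively. The second and fourth use Lemma~\ref{lem:subsume}: the two
displayed rules subsume each other, and $w\la\naf w$ subsumes every rule of
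$N_w$. The case $N=\emptyset$ shows that all programs $\bot_w$ are convertible
into each other, which removes the restriction on $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal} for $k=1$]
Put $\cM=\MP(P)$. Consider the sets $V$ such that
\[
U_P\subseteq V\subseteq B_P,\qquad \cM|_V\ne\emptyset,\qquad
P\simeq_1\Th_V(\cM|_V).
\]
Since heads are nonempty, $(B_P,B_P)$ satisfies $P$. So $B_P$ is such a set, by
(F1) and Lemma~\ref{lem:base}(3). Choose a minimal such set $V$. If $V=U_P$,
then $\cK=\cM|_V$ is nonempty, $U=V$ by Lemma~\ref{lem:kernel}, and we are done.

Otherwise $V$ is not supported, so some $z\in V$ occurs in no first component of
$\cM|_V$. As $U_P\subseteq V$ is supported, $z\notin U_P$. By
Lemma~\ref{lem:drop} and the minimality of $V$, we have
$\cM|_{V-z}=\emptyset$. It follows that $\cK=\emptyset$ and that $z\la\naf z$ is
in $\Th_V(\cM|_V)$.

Let $N$ consist of the rules of $\Th_V(\cM|_V)$ in which $z$ does not occur, and
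let $A\la\naf C$ be any other rule of $\Th_V(\cM|_V)$. If $z\in C$, it is
subsumed by $z\la\naf z$. If $z\notin C$ and $A\neq\{z\}$, it is subsumed by the
rule $A-z\la\naf C$ of $N$. If $z\notin C$ and $A=\{z\}$, then $C$ meets every
second component of the nonempty set $\cM|_V$. So $C\neq\emptyset$, and for any
$c\in C$ the rule $c\la\naf C$ is in $N$ and subsumes $z\la\naf C$. Hence
$P\simeq_1\bot_z\cup N$, and Lemma~\ref{lem:explode} applies.
\end{proof}

\subsection{The Higher Levels}

Let $2\le k\le\infty$. We add the rules of the normal form in layers, beginning
with the longest bodies. Each layer is added as in Example~\ref{exa:even}, and
the earlier layers supply the cases.

\begin{lemma}\label{lem:layer}
Let $N$ be a negative program over a finite set $V$, and put $\cK=K_k(N)$ and
$\Theta=\Th_V(\cK)$. For $S\subseteq V$, let $\Theta_S$ consist of the rules of
$\Theta$ with body $\naf(V-S)$. Suppose that $T\subseteq V$ satisfies
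\begin{enumerate}
\item $\Theta_S\subseteq N$ for all $S\subsetneq T$; and
\item $T\neq V$ or $\cK\ne\emptyset$.
\end{enumerate}
Then $N\simeq_kN\cup\Theta_T$.
\end{lemma}

\begin{proof}
Note that $N\subseteq\Theta$, since $\cK\subseteq\MP(N)$. Let
\[
\cH=\{H\mid (H,T)\in\MP(N)-\cK\}.
\]
For each $H\in\cH$ we choose a nonempty set $X_H\subseteq T-H$ with $|X_H|<k$
such that
\begin{equation}\label{eq:uncovered}
\text{no stable model $M$ of $N$ satisfies } H\cup X_H\subseteq M\subseteq T.
\end{equation}
To see that this is possible, take a set $X$ witnessing that $(H,T)$ is not
$k$-covered. If $X\not\subseteq H$, put $X_H=X-H$. If $X\subseteq H$, any
singleton contained in $T-H$ will do, as $k\ge2$. Such a singleton exists,
because $H=T$ would make $T$ stable and put $(H,T)$ in $\cK$.

Take an atom $z\notin V$ and define
\begin{align*}
Z&=\{z\la H\cup X_H,\naf(V-T),\naf z\mid H\in\cH\},\\
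Y&=\{A\la H,\naf(V-T),\naf z\mid H\in\cH,\ (A\la\naf(V-T))\in\Theta_T\}.
\end{align*}
Let $Y'$ be $Y$ with $\naf z$ deleted from each rule. We show that
\begin{equation}\label{eq:chain}
N\ \sim\ N\cup Z\ \simeq_k\ N\cup Z\cup Y\ \sim\ N\cup Y\ \simeq_1\ N\cup Y'
\ \sim\ N\cup\Theta_T .
\end{equation}

\emph{The first and third conversions.} By Lemma~\ref{lem:base}(2), it suffices
to show that every minimal pair of $R$ satisfies $Z$, where $R$ is $N$ or
$N\cup Y$. Suppose that $(H',T')\in\MP(R)$ violates the rule of $Z$ belonging to
$H\in\cH$. By (F3) we may assume $T'\subseteq V\cup\{z\}$. Then
\[
H\cup X_H\subseteq H'\subseteq T'\subseteq T.
\]

We first check that $(H',T')$ satisfies $\Theta_{T'}$. If $T'\ne T$, this
follows from assumption~1. Let $T'=T$. Since $H\subsetneq H'$ is a model of
$N^T$, the pair $(H',T)$ is not a minimal pair of $N$. So $R=N\cup Y$, and the
rules of $Y$ belonging to $H$ force $H'$ to meet every head of $\Theta_T$.

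Next we find $(H_0,T_0)\in\cK$ with $H'\subseteq H_0$ and $T_0\subseteq T'$.
Each rule of $R$ is a rule of $\Theta$, possibly with additional body literals.
Hence, by (F2),
\begin{equation}\label{eq:model}
\text{$H_0$ is a model of $R^{T'}$ whenever $(H_0,T_0)\in\cK$ and
$T_0\subseteq T'$.}
\end{equation}
There are three cases.
\begin{itemize}
\item $H'=V$. Then $T'=T=V$, so $\cK\neq\emptyset$ by assumption~2. Any
$(H_0,T_0)\in\cK$ has $H_0\subseteq H'$ and $T_0\subseteq T'$. By
(\ref{eq:model}) and the minimality of $H'$, we have $H_0=H'$.
\item $H'\ne V$, disjunctive case. The pair $(H',T')$ violates
$V-H'\la\naf(V-T')$, so this rule is not in $\Theta$. Hence some
$(H_0,T_0)\in\cK$ violates it, which means that $H_0\subseteq H'$ and
$T_0\subseteq T'$. As before, $H_0=H'$.
\item $H'\ne V$, normal case. Choose $v\in V-H'$. The pair $(H',T')$ violates
$v\la\naf(V-T')$, so this rule is not in $\Theta$. Hence some $(H_0,T_0)\in\cK$
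has $T_0\subseteq T'$. Now $H'$ is the least model of $R^{T'}$, so
$H'\subseteq H_0$ by (\ref{eq:model}).
\end{itemize}
Since $(H_0,T_0)$ is $k$-covered, $N$ has a stable model $M$ with
$H_0\subseteq M\subseteq T_0$. Then $H\cup X_H\subseteq M\subseteq T$, contrary
to (\ref{eq:uncovered}).

\emph{The second conversion.} Consider a rule $A\la H,\naf(V-T),\naf z$ of $Y$.
For each $x\in X_H$, the rule $A\la\naf(V-T),\naf x$ is in $\Theta_{T-x}$, and
hence in $N$. These rules and the rule of $Z$ belonging to $H$ are the premises
of an Elimination by $|X_H|$ cases, with $B=H$, $C=(V-T)\cup\{z\}$ and
$D=\{z\}$. So the rules of $Y$ can be deleted from $N\cup Z\cup Y$ one at a
time.

\emph{The fourth conversion} is by Positive reduction, as
$z\notin\head{N\cup Y}$.

\emph{The fifth conversion.} Every pair satisfying $\Theta_T$ satisfies $Y'$.
Conversely, suppose that a minimal pair $(H',T')$ of $N\cup Y'$ violates a rule
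$r\in\Theta_T$. By (F3) we may assume $T'\subseteq V$, and then $T'\subseteq T$.
By (F2) and (F1), there is $H\subseteq H'$ with $(H,T)\in\MP(N)$. This pair
violates $r$, so it is not in $\cK$, and $H\in\cH$. But then $(H',T')$ violates
the rule of $Y'$ formed from $H$ and $r$, a contradiction. By
Lemma~\ref{lem:base}(2),
$N\cup Y'\sim N\cup Y'\cup\Theta_T\sim N\cup\Theta_T$. This proves
(\ref{eq:chain}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal} for $k\ge2$]
By Lemma~\ref{lem:negative} and Proposition~\ref{prop:invariance}, we may assume
that $P$ is negative. Choose a finite set $V\supsetneq B_P$. Starting from $P$,
apply Lemma~\ref{lem:layer} to the proper subsets $T$ of $V$ in order of
increasing size. By Proposition~\ref{prop:invariance} the $k$-kernel remains
$\cK$, so $\Theta=\Th_V(\cK)$ is the same in every application. We obtain
\[
P\simeq_kN,\qquad\text{where } N=P\cup\bigcup_{T\subsetneq V}\Theta_T .
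\]

If $\cK\ne\emptyset$, the lemma also applies to $T=V$. Since
$P\subseteq\Theta$, it gives $P\simeq_k\Theta$. Lemma~\ref{lem:drop} then
removes the atoms of $V-U$ one at a time, and we reach $\Th_U(\cK)$.

If $\cK=\emptyset$, then $N$ contains $v\la\naf v$ for every $v\in V$. So every
$(H,T)\in\MP(N)$ has $V\subseteq T$. For such $T$ we have $N^T=P^T$, and
therefore $H\subseteq B_P$. Thus $U_N\subseteq B_P\subsetneq V$, and
$K_1(N)=\emptyset$. By the case $k=1$, we have $N\simeq_1\bot_w$.
\end{proof}

\section{Comparisons and Complexity}\label{sec:compare}

\subsection{The Semantics at Each Level}

Kernels take over the role that residual programs have for $\dwfs$.

\begin{theorem}\label{thm:sem}
For $1\le k\le\infty$ the semantics $\dwfs_k$ exists, and $\dwfs_1=\dwfsnew$.
For every program $P$:
\begin{enumerate}
\item a positive disjunction $A$ is in $\dwfs_k(P)$ if and only if
$A\cap H\neq\emptyset$ for all $(H,T)\in K_k(P)$;
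\item a negative disjunction is in $\dwfs_k(P)$ if and only if it has a literal
$\naf a$ such that $a\notin H$ for all $(H,T)\in K_k(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cS(P)$ be the set described by the two conditions. Minimal pairs satisfy
$P$ and their first components lie in $\head{P}$, so $\cS$ is a BD-semantics. It
allows $\bT_k$ by Proposition~\ref{prop:invariance}.

Let $\cS'$ be any BD-semantics allowing $\bT_k$, and let $\cK$ and $U$ be as in
Proposition~\ref{prop:normal}, which we use in the disjunctive case. Suppose
that $\cK\ne\emptyset$. Then $\cS'(P)=\cS'(\Th_U(\cK))$. If $A$ meets every
first component, then $A\cap U\la$ is a rule of $\Th_U(\cK)$. If $a$ is in no
first component, then $a\notin U$ by Lemma~\ref{lem:kernel}. So
Definition~\ref{def:bd} gives $\cS(P)\subseteq\cS'(P)$.

Suppose that $\cK=\emptyset$. Given an atom $a$, choose $z\neq a$. By
Proposition~\ref{prop:normal} and Lemma~\ref{lem:explode},
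\[
\cS'(P)=\cS'(\bot_z)=\cS'(\bot_z\cup\{a\la\}).
\]
This set contains both $\naf a$ and $a$. Hence it contains every pure
disjunction.

So $\cS$ is the weakest BD-semantics allowing $\bT_k$. By
Theorem~\ref{thm:main}, the calculi $\bT_1$ and $\Tstar$ are allowed by the same
semantics.
\end{proof}

\begin{corollary}\label{cor:sem}
Let $P$ be a program.
\begin{enumerate}
\item $\naf a\in\dwfsnew(P)$ if and only if $a\notin U_P$.
\item For $k\ge2$, $\naf a\in\dwfs_k(P)$ if and only if $a$ is in no stable
model of $P$.
\item A positive disjunction is in $\dwfs_\infty(P)$ if and only if it is true
in every stable model of $P$.
\item $\dwfs_k(P)$ is inconsistent if and only if $K_k(P)=\emptyset$. For
$k\ge2$ this happens exactly when $P$ has no stable model.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:sem} with Lemma~\ref{lem:kernel}. For part~4, note that
if $(H,T)\in K_k(P)$, then every member of $\dwfs_k(P)$ is true in $H$. Also, a
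$k$-covered pair requires a stable model, as the choice $X=\emptyset$ shows.
\end{proof}

By Example~\ref{exa:kernels}, $\dwfsnew$ derives $\naf b$ from program
(\ref{eq:travel}), as Wang and Zhou intended. But it derives everything from
$\{a\la\naf a\}$. Inconsistency also arises if no additional atoms are
permitted. The proof of Lemma~\ref{lem:explode} converts
$\{z\la\naf z,\naf w;\ c\la\naf w\}$ into both $\bot_z\cup\{c\la\}$ and $\bot_w$
using only the atoms $c,w,z$. So both $c$ and $\naf c$ are derived from this
program.

\subsection{Strictness of the Hierarchy}

\begin{theorem}\label{thm:strict}
Let $k\geq1$ be finite.
\begin{enumerate}
\item $\dwfs_k\subsetneq\dwfs_{k+1}\subseteq\dwfs_\infty$. The first two
semantics differ on a normal program that has exactly $k$ stable models.
\item If $k\ge2$ and $P$ has fewer than $k$ stable models, then
$K_k(P)=K_\infty(P)$.
\end{enumerate}
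\end{theorem}

In particular, $\bT_2$ converts any two programs with the same unique stable
model into each other.

\begin{proof}
1. The inclusions follow from Lemma~\ref{lem:kernel} and Theorem~\ref{thm:sem}.
Let $P_1$ be the program
\begin{gather*}
a\la\naf b,\naf d,\qquad b\la\naf c,\naf d,\qquad c\la\naf a,\naf d,\\
d\la\naf e,\qquad e\la\naf d.
\end{gather*}
The odd cycle through $a,b,c$ excludes stable models without $d$, so $\{d\}$ is
the only stable model. Hence $\naf a\in\dwfs_2(P_1)$. On the other hand, the
minimal pairs
\[
(\{a,e\},\{a,c,e\}),\qquad(\{b,e\},\{a,b,e\}),\qquad(\{c,e\},\{b,c,e\})
\]
show that $\{a,b,c,e\}$ is supported. Hence $\naf a\notin\dwfs_1(P_1)$.

For $k\ge2$, let $P_k$ consist of the rules
\[
a_j\la\naf a_i,\qquad c\la\naf a_i\qquad(1\le i,j\le k,\ i\neq j),
\]
and put $V=\{a_1,\ldots,a_k,c\}$. If $T$ contains every $a_i$, the reduct by $T$
is empty. If $T$ omits two of them, the reduct derives all of $V$. If $T$ omits
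just $a_i$ among them, the reduct derives $V-a_i$. So the stable models are the
$k$ sets $V-a_i$.

Every set of fewer than $k$ atoms omits some $a_i$. Therefore
$(\emptyset,V)\in K_k(P_k)$, and $c\notin\dwfs_k(P_k)$. Now let
$(H,T)\in K_{k+1}(P_k)$. No stable model contains $\{a_1,\ldots,a_k\}$, so $T$
omits some $a_i$, and $c\in H$. Hence $c\in\dwfs_{k+1}(P_k)$.

2. Let $(H,T)\in K_k(P)$ and suppose that $T$ is not stable. Choose an atom of
$T-M$ for each stable model $M\subseteq T$. These atoms form a set $X$ with
$|X|<k$ that lies in no stable model contained in $T$, a contradiction. So $T$
is stable, and $H=T$.
\end{proof}

The complete calculus $\bC_\infty$ contains a transformation with an unbounded
number of premises. We now show that no bounded substitute exists. A
\emph{replacement of width $k$} is a step from $P\cup R$ to $P\cup R'$, where
$R$ and $R'$ have at most $k$ rules each and the step preserves stable models
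whatever the context $P$ is. The rules may be arbitrarily long.

\begin{corollary}\label{cor:width}
For every finite $k$ there are two normal programs with the same stable models
that are not convertible by Unfolding, Positive reduction and replacements of
width $k$.
\end{corollary}

\begin{proof}
We may assume $k\ge2$. In a replacement of width $k$, the programs $R$ and $R'$
have the same SE-models by Theorem~\ref{thm:se}. So both $P\cup R$ and
$P\cup R'$ arise from $P\cup R\cup R'$ by $k$-eliminations. The programs $P_k$
and $P_k\cup\{c\la\}$ have the same stable models. They are not convertible
under $\bT_k$, because $c\notin\dwfs_k(P_k)$.
\end{proof}

The other two transformations of $\bT_\infty$ are needed as well. Without
Positive reduction, $\{a\la\naf b\}$ cannot be converted into $\{a\la\}$. For if
$V$ contains all atoms of a conversion, then $(V,V)$ satisfies all its programs,
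and so every step preserves the minimal models of the reduct by $V$. Without
Unfolding, the conversion of Example~\ref{exa:even} is impossible. Every program
on the way has the stable models $\{a\}$ and $\{b\}$, so Positive reduction
never concerns $a$ or $b$. Hence $(\emptyset,\{a,b\})$ remains an SE-model,
whereas it violates $a\vee b\la$.

\subsection{Complexity}

The well-founded model of a normal program can be computed in polynomial time
\cite{VRS91}. The Elimination of s-implications already raises the cost to that
of skeptical stable reasoning.

\begin{theorem}\label{thm:complexity}
Fix $k$ with $1\le k\le\infty$. Given a program $P$ and a pure disjunction,
deciding whether the disjunction is in $\dwfs_k(P)$ is $\Pi^p_2$-complete. For
normal programs it is coNP-complete. In particular, both statements hold for
$\dwfsnew$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sem}, non-membership is witnessed by one pair of $K_k(P)$
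for a positive disjunction, and by one pair per literal for a negative one. That
a minimal pair $(H,T)$ lies in $K_k(P)$ is in turn witnessed by polynomially
many minimal pairs. For $k=1$, give a supported set containing $T$ and one
minimal pair for each of its atoms. For finite $k\geq2$, give one stable model
for each $X\subseteq T$ with $|X|<k$. For $k=\infty$, check that $H=T$. Being a
minimal pair is a coNP property, and it is decidable in polynomial time for
normal programs. This gives the upper bounds.

For a positive program, the first components of the kernel are exactly the
minimal models. Deciding whether an atom is false in all minimal models of a
positive disjunctive program is $\Pi^p_2$-hard \cite{EG95}.

For normal programs, let $\varphi$ be a formula in conjunctive normal form with
$m$ clauses. For each variable $x$ take the rules $x\la\naf x'$ and
$x'\la\naf x$. Add $c_j\la x$ if $x$ is a literal of the $j$-th clause, and
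$c_j\la x'$ if $\neg x$ is. Finally add $s\la c_1,\ldots,c_m$. In a minimal pair
$(H,T)$ of this program, $x\in H$ implies $x'\notin T$ and hence $x'\notin H$.
So if $s\in H$, making exactly the variables in $H$ true satisfies $\varphi$.
Conversely, a satisfying assignment gives a stable model $M$ containing $s$, and
$(M,M)$ is in every kernel. Thus $\naf s$ is derived exactly when $\varphi$ is
unsatisfiable.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined what Unfolding and Positive reduction yield when they are
combined with the deletion of rules made redundant by $k$ others. For finite
propositional programs with nonempty heads, the $k$-kernel is a complete
invariant of the calculus, and the weakest invariant semantics can be read off
it. The calculus of Wang and Zhou already has the full strength of the first
level, and it goes beyond well-founded reasoning in its conclusions, its
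complexity and its possible inconsistency. The second level has the negative
conclusions of the stable semantics. Each later level adds positive conclusions,
and in the limit the calculus identifies exactly the programs with the same
stable models.

Our conversions pass through programs that may be exponentially larger than the
given ones. We do not know whether programs with the same stable models can
always be converted through programs of polynomial size.

\end{document}
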